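# Flow Sampling Revisited: A Short Proof of the Whittle Index Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shao, Liew, Chen and Du modeled flow sampling in software-defined IoT networks as a restless bandit. Each device has a counter that incurs a linear cost and, when left alone, is reset with a fixed probability. Their main theorem states that this bandit is indexable under the average-cost criterion and gives its Whittle index in closed form. This paper proves the theorem with one change of variables. Outside two trivial cases, the Bellman equation of a device becomes a recursion in which changing the sampling cost only translates the solution. As a result: 1) no threshold policy has to be guessed or evaluated; 2) no monotonicity of the value function has to be established; 3) the threshold structure, indexability and the index are read off from one identity. The proof is self-contained and covers every real sampling cost.

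**Index Terms**—Flow sampling, restless bandit, indexability, Whittle index, Bellman equation.

## I. Introduction

The controller of a software-defined IoT network monitors a flow by querying one device on its path per time slot. Shao *et al.* [1] attach to each device a counter $n$ of the slots since its last query, and charge $\varphi n$ per slot. Queries made for other flows reset the counter with probability $p$. To choose a device, they use Whittle's index [2], the price per query at which sampling a device and leaving it alone are equally good.

The main result of [1] is its Theorem 7, together with the threshold and indexability statements behind it (Proposition 5 and Lemma 6). It says that the index exists and, for $p>0$, equals

$$
c^*(n)=\frac{\varphi(1-p)}{p^2}\left[(1-p)^{n+2}+(n+2)p-1\right]. \tag{1}
$$

Three kinds of argument are available for results of this type.

**Guessing a threshold** – The proof in [1] postulates a threshold policy and shows, in three ranges of states, that the relative value function is increasing. It then argues that the threshold grows with the price. Finally, it unrolls the value recursion, solves for the average cost, and eliminates that cost from the indifference condition. The second step is delicate, because the value function itself moves with the price. Similar threshold-based arguments were given earlier for age-of-information models by Kadota *et al.* [3] and by Tripathi and Modiano [4].

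**Comparing threshold policies** – Once threshold policies are known to be optimal, one can compute the stationary distribution and average cost of each, and find the price at which two neighbors tie. Hsu [5] and Maatouk *et al.* [6] do this for related age models. The optimality of thresholds and the ordering of the ties need their own proofs.

**General indexability theorems** – Akbarzadeh and Mahajan [7] prove indexability for finite-state discounted arms whose active action is a restart. Niño-Mora [8] obtains indexability and closed-form indices for discounted age models. His result is the closest general one, since a reduction due to Ross [9] turns the present problem with $0<p<1$ into a special case of it (see Section III-B). That route rests on a verification theorem based on partial conservation laws, and on computing the marginal work and marginal cost of threshold policies.

This paper solves the Bellman equation directly. For $\varphi>0$ and $p<1$, we give an explicit increasing bijection $G$ of the real line, with $G(0)=0$, such that in state $n$ and at price $c$,

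$$
\text{cost of sampling}-\text{cost of resting}=G\big(G^{-1}(c)-n-1\big).
$$

The right-hand side changes sign exactly once, at $c=G(n+1)$, and a geometric sum turns this number into (1).

The model and the formula are due to [1]. A real-valued threshold parameter already appears in [3], and the passage from the Bellman equation to optimal policies is classical [9], [10]. The contribution here is the identity above and the proof it gives. Unlike the methods of [4] and [8], this proof relies on the cost being linear.

## II. Problem Formulation

### A. Flow Sampling

A path has $M$ devices. Device $i$ has an accuracy $\varphi_i\in[0,1]$, a reset probability $p_i\in[0,1]$, and a counter $n_i\in\{0,1,2,\dots\}$. In each slot the controller samples one device, whose counter returns to $0$. Each other counter independently returns to $0$ with probability $p_i$ and otherwise increases by one. The objective is to minimize the long-run average of $\sum_i\varphi_i n_i$.

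### B. The Decoupled Problem

The index is defined one device at a time, so we drop the subscript and put $q=1-p$. In slot $t$ the controller may sample ($a^t=1$) or rest ($a^t=0$), and pays

$$
C^t=\varphi n^t+c\,a^t ,
$$

where $c\in\mathbb R$ is the sampling cost. Sampling leads to state $0$. Resting in state $n$ leads to $0$ with probability $p$ and to $n+1$ with probability $q$. With state $0$ as reference, the Bellman equation for the gain $g$ and the relative value function $h$ is

$$
g+h[n]=\varphi n+\min\{c,\;q\,h[n+1]\}\quad(n\ge 0),\qquad h[0]=0. \tag{2}
$$

By a *solution* of (2) we mean a pair $(g,h)$ that satisfies it with $h$ bounded below. Appendix B shows that this condition selects the usual relative value function. The extra cost of sampling over resting in state $n$ is

$$
D(n,c)=c-q\,h[n+1].
$$

If $q\varphi>0$, Proposition 1 below shows that there is exactly one solution, so $D$ is well defined. If $\varphi=0$ or $p=1$, the actions have no effect on the costs $\varphi n^t$, and so $D(n,c)=c$. The corresponding solution is $h[n]=\varphi n$, $g=\min\{c,0\}$.

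**Definition 1** (Indexability and Whittle index [2]). *The passive set is $\mathcal Q(c)=\{n: D(n,c)\ge0\}$. A device is indexable if $\mathcal Q(c)$ grows monotonically from the empty set to the whole state space as $c$ runs from $-\infty$ to $\infty$. Its Whittle index in state $n$ is $c^*(n)=\inf\{c:n\in\mathcal Q(c)\}$. The $M$-device problem is indexable if every device is.*

## III. The Index Policy

### A. Solving the Decoupled Problem

Write $y^+=\max\{y,0\}$ and define

$$
G(y)=q\varphi\Big[y+\sum_{j\ge1}q^{j}(y-j)^+\Big],\qquad y\in\mathbb R. \tag{3}
$$

On a bounded interval only finitely many terms are nonzero, and every term is continuous and nondecreasing. Hence, if $q\varphi>0$, then $G$ is a strictly increasing bijection of $\mathbb R$ with $G(0)=0$. It satisfies

$$
G(y)=q\big[\varphi y+G(y-1)^+\big]. \tag{4}
$$

Indeed, both sides equal $q\varphi y$ when $y\le1$. When $y>1$, we have $qG(y-1)^+=q\varphi\sum_{j\ge1}q^j(y-j)^+$.

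**Proposition 1** (Solution of the Bellman equation). *Let $q\varphi>0$. For every $c\in\mathbb R$, equation (2) has exactly one solution, and*

$$
D(n,c)=G\big(G^{-1}(c)-n-1\big)\qquad\text{for all } n\ge0. \tag{5}
$$

*Proof.* Replace the unknowns $(g,h)$ by $(x,A)$, where

$$
x=\frac{pc+qg}{q\varphi},\qquad A[n]=c-q\,h[n].
$$

This substitution is invertible, and $h$ is bounded below exactly when $A$ is bounded above. Since $\min\{c,\,qh[n+1]\}=c-A[n+1]^+$, equation (2) is equivalent to $A[0]=c$ together with

$$
A[n]=q\big[\varphi(x-n)+A[n+1]^+\big],\qquad n\ge0. \tag{6}
$$

Fix $x$. By (4), the sequence $A[n]=G(x-n)$ satisfies (6), and it is bounded above by $G(x)$.

It is the only such sequence. If $A$ is bounded above, (6) makes $A[n]$ negative for all large $n$. The positive part then vanishes, so $A[n]=q\varphi(x-n)$ for all large $n$, and (6) determines the earlier terms backwards.

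The remaining condition $A[0]=c$ says that $x=G^{-1}(c)$. Finally, $D(n,c)=A[n+1]$. ∎

The next statement is the standard justification for working with the Bellman equation. We include its proof because $h$ is unbounded.

**Proposition 2** (Optimality). *Let $(g,h)$ be a solution of (2). From any initial state, a policy that samples when $D<0$ and rests when $D>0$ has average cost $g$, however it breaks ties. No policy has a smaller average cost, even if it is randomized or history-dependent.*

*Proof.* See Appendix A. ∎

### B. Whittle Index Policy

**Lemma 3** (Indexability). *For all $\varphi,p\in[0,1]$, $n\ge0$ and $c\in\mathbb R$,*

$$
\operatorname{sign}D(n,c)=\operatorname{sign}\big(c-G(n+1)\big). \tag{7}
$$

*Consequently, the device is indexable. If $q\varphi>0$, it is optimal to rest in the states $n<\Gamma(c)$ and to sample in all others, where $\Gamma(c)=\lfloor G^{-1}(c)\rfloor^+$.*

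*Proof.* If $q\varphi=0$, then $D=c$ and $G\equiv0$, so (7) holds. Otherwise $G$ is strictly increasing and vanishes at $0$. By (5), $D(n,c)$ then has the sign of $G^{-1}(c)-(n+1)$, which is the sign of $c-G(n+1)$.

Thus $\mathcal Q(c)=\{n:G(n+1)\le c\}$. This set is empty for $c<0$, grows with $c$, and eventually contains any given state. When $q\varphi>0$, it equals $\{n:n<\Gamma(c)\}$. ∎

**Theorem 4** (Whittle index policy [1]). *For all $\varphi_i,p_i\in[0,1]$, the flow sampling problem is indexable. The Whittle index of device $i$ in state $n_i$ is the unique cost at which sampling and resting tie. For $p_i>0$ it is*

$$
c^*(n_i)=\frac{\varphi_i(1-p_i)}{p_i^2}\left[(1-p_i)^{n_i+2}+(n_i+2)p_i-1\right],
$$

*and for $p_i=0$ it is $\varphi_i(n_i+1)(n_i+2)/2$. The Whittle index policy therefore samples, in each slot, a device that maximizes this quantity.*

*Proof.* Lemma 3 gives indexability and shows that the only tie occurs at

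$$
c^*(n)=G(n+1)=q\varphi\sum_{j=0}^{n}(n+1-j)q^j=q\varphi\sum_{k=0}^{n+1}\;\sum_{0\le j<k}q^j .
$$

For $p=0$ the inner sum is $k$, which gives $\varphi(n+1)(n+2)/2$. For $p>0$ it is $(1-q^k)/p$, so

$$
c^*(n)=\frac{q\varphi}{p}\left[n+2-\frac{1-q^{n+2}}{p}\right],
$$

which is (1). ∎

The value at $p_i=0$ is the second-order index of [1], where it is introduced as a limit. Here it comes from the same proof, as the exact index of a device that no other flow samples.

**Remark.** For $0<p<1$, the substitution $V[n]=h[n]+g/p$ turns (2) into

$$
V[n]=\varphi n+\min\{c+qV[0],\;qV[n+1]\}.
$$

This is the Bellman equation of an age process with reliable updates and discount factor $q$. It is the instance of Ross's reduction [9] that connects the problem with [8]. The proof above does not use it.

## IV. A Numerical Example

Take $\varphi=1$ and $p=1/2$. Recursion (4) gives $G(1)=1/2$, $G(2)=5/4$ and $G(3)=17/8$. These are the values of (1) at $n=0,1,2$.

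At the sampling cost $c=1$, we have $x=G^{-1}(1)=5/3$. Hence $\Gamma(1)=1$ and $g=\varphi x-pc/q=2/3$. Equation (5) gives $D(0,1)=1/3$ and $D(1,1)=-1/6$, so the controller rests in state $0$ and samples in state $1$. Under this policy the counter spends one third of the slots in state $1$, paying $2$ each time. Its average cost is $2/3$, as predicted.

## V. Conclusion

This paper gave a self-contained proof of the indexability theorem and index formula of [1]. Apart from the trivial cases and the standard verification in Appendix A, the proof has three steps:

1. An affine substitution turns the Bellman equation into the recursion (6).
2. The solutions of that recursion that are bounded above are translates of one increasing function $G$.
3. The sign of $G$ gives the threshold policy and indexability, and its values at the positive integers are the Whittle indices.

## Appendix A: Proof of Proposition 2

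Fix an initial state $n^0$ and any policy, and put $S_T=\mathbb E\sum_{t=0}^{T-1}C^t$. All expectations below are finite, because $n^t\le n^0+t$. By (2),

$$
\mathbb E\big[C^t+h[n^{t+1}]\big]\ \ge\ g+\mathbb E\,h[n^t],
$$

with equality for the policies described in the proposition. Summing over $t<T$ gives

$$
S_T+\mathbb E\,h[n^T]\ \ge\ Tg+h[n^0], \tag{8}
$$

again with equality for those policies.

Equation (2) also gives $h[n^T]\le\varphi n^T+c-g\le C^T+|c|-g$. Substituting this into (8), we obtain

$$
S_{T+1}\ge (T+1)g+h[n^0]-|c|.
$$

Hence $\liminf_T S_T/T\ge g$ for every policy.

When (8) is an equality, $S_T\le Tg+h[n^0]-\inf_n h[n]$. Since $h$ is bounded below, it follows that $S_T/T\to g$. ∎

## Appendix B: The Side Condition on $h$

This appendix explains the requirement that $h$ be bounded below. Assume $q\varphi>0$.

First, the requirement selects the usual relative value function. Under the threshold policy of Lemma 3, the first time $\tau$ at which the counter equals $0$ is at most $\Gamma(c)+1$. This policy attains the minimum in (2), so summing (2) up to $\tau$ gives

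$$
h[n]=\mathbb E\Big[\sum_{t<\tau}(C^t-g)\,\Big|\,n^0=n\Big].
$$

Second, some such requirement is necessary. For any $c>0$, take $x=0$, $A[0]=c$ and $A[n+1]=A[n]/q+\varphi n$. This sequence is positive and satisfies (6), so it would recommend resting in every state however cheap sampling is. The corresponding $h$ tends to $-\infty$ and is excluded.
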